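\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\epsilon}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tq}{tq}

\title{Finding any critical point of a quadratic on the Stiefel manifold is PLS-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global minimization of $\frac12 tr(X^\top AXC)-tr(B^\top X)$ over the Stiefel manifold is NP-hard. Practical methods therefore aim at a critical point or, in the case of sequential subspace methods, at a qualified critical point, whose multiplier obeys an eigenvalue bound. We determine the complexity of both goals. With the tolerance written in binary, finding any approximate critical point is PLS-complete, and so is finding a qualified one. For the unbalanced Procrustes problem, where $C=I$, both tasks are CLS-hard.

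Minimizers, maximizers and saddle points all count as solutions, and a generic instance with $r$ columns has at least $2^r$ of them. We construct instances in which each critical point splits the columns into two groups, and in which, for every splitting, one of the groups solves a prescribed hard problem.
\end{abstract}

\section{Introduction}

Orthogonality constraints are the basic example in optimization on manifolds \cite{EAS}. For $n\ge r$, write $St(n,r)=\{X\in\R^{n\times r}:X^\top X=I_r\}$. We study
\begin{equation}\label{P}
\min_{X\in St(n,r)}\Big\{f(X)=\tfrac12\, tr(X^\top AXC)-tr(B^\top X)\Big\},
\end{equation}
where $A$ is symmetric with eigenvalues $d_1\le\dots\le d_n$, and $C\succ0$. The case $C=I$, $n>r$ is the unbalanced Procrustes problem \cite{EP}. The case $n=r$ is the orthogonal relaxation of the quadratic assignment problem with a linear term. Either term of $f$ alone is minimized by eigenvalue or singular value decompositions. For $r=1$, (\ref{P}) is the trust region subproblem on the sphere, which the sequential subspace method (SSM) solves globally \cite{HP}.

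When $r$ is part of the input, global minimization is intractable. Lai, Lim and Tang \cite{LLT} proved NP-hardness for general quadratics on $St(n,r)$. For (\ref{P}) itself, NP-hardness was proved by Shu \cite{Shu} with $C=I$, and by Chen and Xia \cite{CX} with $n=r$ and $B$ of rank one.

These results do not concern the goal that algorithms pursue. Riemannian gradient and trust region methods \cite{BAC} and generalized power iterations \cite{NZL} look for critical points. Chen, Cheng and Holtz \cite{CCH}, motivated by semi-supervised classification, extended SSM to $r>1$ and proposed a sharper substitute for a global minimizer. They call a critical point \emph{qualified} if its multiplier satisfies $\Lambda\preceq d_rC$. We ask whether this substitute, or any critical point at all, can be computed as an eigenvector can, in time polynomial in the input size and in $\log(1/\ep)$.

Since critical points always exist, the appropriate complexity classes are those of total search. The class PLS \cite{JPY} consists of the problems that reduce to local search with polynomial-time steps. Its subclass CLS \cite{DP} equals $\mathrm{PPAD}\cap\mathrm{PLS}$ and captures gradient descent on bounded polytopes \cite{FGHS1}. Computing a KKT point on a box is CLS-complete for polynomials of degree five \cite{BR}, and even for quadratics \cite{FGHS2}. For general smooth functions specified by programs, PLS-completeness is known for unconstrained stationary points \cite{HZ} and for second-order stationary points \cite{KPP}. Those constructions use inequality constraints, or an objective that can be designed region by region. Problem (\ref{P}) offers neither. Our contributions are as follows.

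\begin{itemize}
\item Finding an approximate critical point of (\ref{P}) is PLS-complete, as is finding a qualified one (Theorem~\ref{main}). Hardness holds with $n=r$, $A$ diagonal, and $C$ having two distinct eigenvalues. Unless $\mathrm{PLS}\subseteq\mathrm{PPAD}$, this quadratic problem is thus strictly harder than finding a KKT point of a general smooth function on a bounded polytope.

\item For the unbalanced Procrustes problem both tasks are CLS-hard (Theorem~\ref{upp}). This remains true when $n\gg r$, and under the spectral gap and non-degeneracy assumptions of \cite{CCH}.

\item Both results come from a description of \emph{all} critical points of a family of instances (Theorem~\ref{real}). An NP-hardness proof has to control only the global minimizers. Here one easy saddle point would defeat the reduction, and a Morse function on $St(n,r)$ has at least $2^r$ critical points. In our instances each critical point colours the columns with two colours, and each colour class solves a cubic system. We design these systems so that every colouring leaves one of them hard.
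\end{itemize}

Section~\ref{s2} defines the search problems and reduces local search to a quartic model. Section~\ref{s3} embeds this model in (\ref{P}). Section~\ref{s4} proves the complexity theorems. Two auxiliary proofs are in the appendix.

We write $\ip XY=tr(X^\top Y)$, $\|X\|$ for the Frobenius norm, $|v|$ for the length of a vector, and $Y_{sym}=(Y+Y^\top)/2$. For an index set $S$, $Y_S$ consists of the rows in $S$, and $Y_{SS}$ is the principal submatrix. The rows of $y\in\R^{N\times2}$ are $y_i\in\R^2$, and $y\times z=\sum_i(y_{i1}z_{i2}-y_{i2}z_{i1})$.

\section{Critical points and local search}\label{s2}

\subsection{Preliminaries: the search problems}

The multiplier and the Riemannian gradient at $X\in St(n,r)$ are
\[
\Lambda=(X^\top(AXC-B))_{sym},\qquad \grad f(X)=AXC-B-X\Lambda .
\]

\begin{definition}
A point $X\in St(n,r)$ is \emph{$\ep$-critical} if $\|\grad f(X)\|\le\ep$. It is \emph{$\ep$-qualified} if, in addition, $\Lambda\preceq(d_r+\ep)C$. Given rational $A,B,C$ and $\ep>0$ in binary, the problems \textsc{Critical} and \textsc{Qualified} ask for a rational point of the respective kind.
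\end{definition}

\begin{prop}\label{member}
\textsc{Critical} and \textsc{Qualified} belong to PLS.
\end{prop}

The proof is in Appendix~\ref{a1}. The rounding described there also shows that exact feasibility can be replaced by sufficiently accurate approximate feasibility.

A point $x$ of a box is an \emph{$\ep$-KKT point} of $F$ if $\partial_iF(x)\le\ep$ whenever $x_i$ is above its lower bound, and $\partial_iF(x)\ge-\ep$ whenever $x_i$ is below its upper bound. On $\R^N$ this means $\|\nabla F(x)\|_\infty\le\ep$. We use two known hardness results.
\begin{itemize}
\item \textsc{Local Max-Cut} is PLS-complete \cite{SY}. Given a graph with nonnegative integer weights in binary, it asks for a cut that cannot be improved by moving one vertex.
\item Finding an $\ep$-KKT point of a rational quadratic polynomial on $[0,1]^N$, with $\ep$ in binary, is CLS-complete \cite{FGHS2}.
\end{itemize}

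\paragraph{Convention on parameters.}
A quantity is \emph{moderate} if it is bounded by $2^{p(\ell)}$, where $p$ is a fixed polynomial and $\ell$ is the bit size of the data chosen so far. Our reductions introduce large or small parameters one after another. In the analysis of a parameter, $O(\cdot)$ hides a moderate factor that is independent of this parameter and of all later ones. A ``sufficiently large'' or ``sufficiently small'' value therefore has polynomial bit size. The total number of parameters is an absolute constant, so the final instance has polynomial size.

A positive rational $p/q$ is a sum of polynomially many rational fourth powers: expand $pq^3$ in base $16$. Together with an $LDL^\top$ factorization, this writes any rational positive semidefinite matrix as $UU^\top$, with $U$ rational and rectangular, in polynomial time.

\subsection{A polynomial with nonvanishing torque}

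We need a search problem with one rotational degree of freedom.

\begin{definition}
Let $F(x,\zeta)$ be a polynomial, with $x$ in a box or in $\R^N$, and $\zeta\in\R^{5\times2}$. Its \emph{torque} $\tq F=\zeta\times\nabla_\zeta F$ is its derivative under a simultaneous rotation of the rows of $\zeta$. The pair $(x,\zeta)$ is an \emph{$\ep$-equilibrium} if $\|\zeta\|\le3$, $x$ is an $\ep$-KKT point of $F(\cdot,\zeta)$, and $|\tq F|\le\ep$.
\end{definition}

For a graph on $p$ vertices with weights $w_{ij}$, set
\[
E(x)=\sum_i x_i-2\sum_{i<j}w_{ij}(x_i+x_j-2x_ix_j).
\]
Flipping a coordinate of $x\in\{0,1\}^p$ changes $E$ by an odd integer. A vertex of the cube at which no flip lowers $E$ is called a \emph{sink}. Every sink is a locally optimal cut.

\begin{prop}\label{sink}
One can construct in polynomial time an arithmetic circuit for a polynomial $g$, with moderate gate values on $[0,1]^p$ and $g(0)=-1$, such that every $\frac14$-KKT point $x\in[0,1]^p$ with $g(x)\le1$ rounds to a sink.
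\end{prop}

\begin{proof}
The \emph{pivot} of a non-sink vertex is the first coordinate whose flip lowers $E$. Call an edge of the cube \emph{allowed} if its direction is the pivot of its higher endpoint. Let $\pi_i(v)$ be $0$ if the edge through $v$ in direction $i$ is allowed, and $1$ otherwise. This function has a polynomial-size Boolean circuit that does not read $v_i$. Replacing AND by a product and NOT by $1-a$ extends it to a polynomial $\pi_i:[0,1]^p\to[0,1]$ with moderate derivatives. With $q_i=x_i(1-x_i)$ and $M$ large, put
\[
g=E-1+M\sum_iq_i\pi_i+M^3\sum_{i<j}q_iq_j .
\]
Let $x$ be as in the statement. Reflect and reorder the coordinates so that its nearest vertex $v$ is the origin and $x_1$ is its largest coordinate. Then $x_j\le\frac12$, $q_j\ge x_j/2$, and
\[
\partial_jg=\partial_jE+M(1-2x_j)\pi_j+M\sum_{i\ne j}q_i\,\partial_j\pi_i+M^3(1-2x_j)\sum_{i\ne j}q_i .
\]

Suppose $x_1>M^{-3/2}$. For $j\ne1$, the bound $g\le1$ gives $x_j^2\le x_1x_j=O(M^{-3})$. Hence $\partial_jg\ge M^{3/2}/4-O(M)$, which forces $x_j=0$. So $x$ is interior to an edge. If the edge is allowed, then $|\partial_1g|=|\partial_1E|\ge1$. If it is not, then $g\le1$ gives $x_1=O(1/M)$, and $\partial_1g\ge M/2-O(1)$. Both cases contradict the KKT condition.

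Thus $x_1\le M^{-3/2}$, and $\partial_jg\ge\partial_jE(v)+M\pi_j(v)-O(M^{-1/2})$. Suppose $v$ has a pivot $k$. For $j\ne k$, either $\partial_jE(v)\ge1$ or $\pi_j(v)=1$, so $x_j=0$. Then $\partial_kg=\partial_kE(v)\le-1$, again a contradiction. Hence $v$ is a sink.
\end{proof}

The polynomial $g$ may have many other KKT points above level $1$. The torque condition removes them.

\begin{prop}\label{clock}
One can construct in polynomial time a tolerance and an arithmetic circuit for a polynomial $F(x,\zeta)$, with $x$ in a box and moderate gate values, such that every equilibrium at this tolerance with $\|\zeta\|\ge\frac12$ yields a sink.
\end{prop}

\begin{proof}
Let $\Gamma\ge1$ bound $|g|$ and all $|\partial_ig|$ on the cube. Put $\eta=1/(16\Gamma)$ and $\omega=3\Gamma/\eta^2$. For $t\in[0,1]$, $c=\cos\theta$ and $s=\sin\theta$, define
\[
\Phi(x,t,\theta)=(1-c)\,g(x)+(s+t)^2\Big(\tfrac18+\omega\sum_ix_i\Big)-\tfrac12\,sc .
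\]
Let $\ep$ be small, and let $(x,t)$ be an $\ep$-KKT point of $\Phi(\cdot,\cdot,\theta)$ such that $x$ does not round to a sink. We claim that $\partial_\theta\Phi\le-\frac14$.

The KKT condition for $t$ gives $s+t=s_++O(\ep)$, where $s_+=\max(s,0)$. Up to errors $O(\ep)$, therefore,
\[
\partial_i\Phi=(1-c)\,\partial_ig+\omega s_+^2,\qquad
\partial_\theta\Phi=sg+2s_+c\Big(\tfrac18+\omega\sum_ix_i\Big)+s^2-\tfrac12 .
\]
We bound the last expression in four cases.
\begin{itemize}
\item If $s\le-\eta$, then $1-c\ge\eta^2/2$, so $x$ is a $\frac14$-KKT point of $g$. By Proposition~\ref{sink}, $g(x)>1$. The expression is at most $s+s^2-\frac12\le-\frac12$.
\item If $-\eta<s\le0$, it is at most $\eta\Gamma+\eta^2-\frac12\le-\frac38$.
\item If $s>0$ and $x=0$, it is at most $-s+\frac18+s^2-\frac12\le-\frac38$.
\item If $s>0$ and some $x_i>0$, then $\omega s^2\le(1-c)\Gamma+O(\ep)$. When $c\le0$, this gives $s\le\eta$, and the bound of the second case applies. When $c>0$, we have $1-c\le s^2$. Then $s=O(\sqrt\ep)$, and the expression is $-\frac12+O(\sqrt\ep)$.
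\end{itemize}
This proves the claim. Take five copies of the variables and set
\[
F=\sum_{a=1}^5|\zeta_a|^4\,\Phi(x^a,t^a,2\arg\zeta_a).
\]
This is a polynomial, because $\Phi$ has degree two in $(c,s)$. Consider an $\ep^2$-equilibrium in which no $x^a$ rounds to a sink. The claim applies to every $a$ with $|\zeta_a|^4\ge\ep$, and the other indices contribute $O(\ep)$ to the torque. Since $\max_a|\zeta_a|^2\ge1/20$, we get $\tq F\le-1/800+O(\ep)$, a contradiction.
\end{proof}

\subsection{Planar quartic models}

\begin{definition}
A \emph{planar quartic} is a function of $y\in\R^{N\times2}$ and $\zeta$ of the form
\[
G(y,\zeta)=\tfrac14\sum_i|y_i|^4-\tfrac12\ip y{Wy}-\ip{c+P\zeta}{y},
\]
where $W\in\R^{N\times N}$ is symmetric, $c\in\R^{N\times2}$ and $P\in\R^{N\times5}$. Its gradient has rows $|y_i|^2y_i-(Wy+c+P\zeta)_i$, and $\tq G=y\times P\zeta$.
\end{definition}

We say that $(F,\ep)$ \emph{reduces} to $(F',\ep')$ if the latter is computable in polynomial time, and each rational $\ep'$-equilibrium of $F'$ can be converted in polynomial time into an $\ep$-equilibrium of $F$ with the same $\zeta$.

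\begin{prop}\label{planar}
Let $F(x,\zeta)$, with $x$ in a box, be given by an arithmetic circuit whose gate values are moderate for $\|\zeta\|\le3$. For every $\ep>0$, $(F,\ep)$ reduces to a planar quartic.
\end{prop}

The proof is in Appendix~\ref{a2}. Later, some rows of $\zeta$ will be unavailable. To allow for this, add five rows $p_1,\dots,p_5$, called \emph{ports}, and form the planar quartic
\begin{equation}\label{ports}
\widehat G(y,p,\zeta)=G(y,p)+\sum_a\Big(\tfrac14|p_a|^4+\tfrac M2|p_a|^2\Big)-M\ip p\zeta .
\end{equation}
For $\cP\subseteq\{1,\dots,5\}$, let $\widehat G_\cP$ be its restriction to $p_a=0$ for $a\notin\cP$. Let $\zeta^\cP$ be $\zeta$ with the same rows set to zero.

\begin{prop}\label{port}
Let $M$ be large, and let $(y,p,\zeta)$ be a $1/M$-equilibrium of $\widehat G_\cP$ with $\|\zeta\|\le\frac52$. Then $p=\zeta^\cP+O(1/M)$, and $(y,p)$ is an $O(1/M)$-equilibrium of $G$.
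\end{prop}

\begin{proof}
Pair the gradient with $(y,p-\zeta^\cP)$. The terms containing $M$ contribute $M\|p-\zeta^\cP\|^2\ge0$, so the quartic terms give $(y,p)=O(1)$. For $a\in\cP$,
\[
\nabla_{p_a}G+|p_a|^2p_a+M(p_a-\zeta_a)=O(1/M).
\]
This proves the first assertion. Taking the cross product with $p_a$ and summing gives $\tq G(y,p)=\tq\widehat G_\cP+O(1/M)$. The gradients in $y$ coincide.
\end{proof}

\section{Embedding in the Stiefel manifold}\label{s3}

\subsection{Lyapunov systems}

Each colour class will solve a system of the following kind.

\begin{definition}
Let $T\succ0$ and $H$ be symmetric $m\times m$ matrices, $\beta\in\R^{m\times2}$, and $S\subseteq\{1,\dots,m\}$. For $x\in\R^{S\times2}$, let $L(x)$ be the unique symmetric solution of
\[
(T_{SS}L)_{sym}=H_{SS}+xx^\top .
\]
We call $x$ an \emph{$\ep$-solution of $(T,H,\beta)$ on $S$} if $\|L(x)x-\beta_S\|\le\ep$.
\end{definition}

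In an orthonormal eigenbasis of $T_{SS}$, with eigenvalues $t_i$,
\begin{equation}\label{rows}
(L(x)x)_i=\sum_j\frac{2(H_{ij}+\ip{x_i}{x_j})}{t_i+t_j}\,x_j,\qquad
\ip x{L(x)x}=\sum_{i,j}\frac{2H_{ij}\ip{x_i}{x_j}+2\ip{x_i}{x_j}^2}{t_i+t_j}.
\end{equation}
The quartic terms of the second sum are nonnegative and include $\sum_i|x_i|^4/t_i$. We use this repeatedly to bound solutions.

We will have no control over $S$. The next proposition gives each variable many copies, in such a way that any nonempty set of copies produces the same equation. Write $W=UU^\top-\mu I$ with $\mu\ge1$ and $U$ rational. Call the rows $i$ of $U$ \emph{sites} and its columns $h$ \emph{links}. A \emph{type} is a site or a link.

\begin{prop}[Selection]\label{select}
Let $\{1,\dots,m\}$ be partitioned into classes $I_i$ and $I_h$, one for each type, and let $\Gamma,\ep>0$. One can compute in polynomial time $T\succ0$, $H$, $\ep'>0$ and a matrix $\Omega$, whose $i$-th column is supported on $I_i$, with the following property.

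Let $S$ meet every link class, let $\|c\|\le\Gamma$, and let $x$ be an $\ep'$-solution of $(T,H,\Omega c)$ on $S$. Put $y=\Omega_S^\top x$. Then $y_i=0$ if $S\cap I_i=\emptyset$, and otherwise
\[
\big||y_i|^2y_i-(Wy+c)_i\big|\le\ep .
\]
\end{prop}

\begin{proof}
Choose large $\rho$, $\tau$ and $1/\theta$, in this order, and put $\ep'=\theta$. Let
\[
v^i=\sum_{\alpha\in I_i}\rho^{2\alpha}e_\alpha,\qquad
\omega^i=\sum_{\alpha\in I_i}\rho^{-\alpha}e_\alpha,\qquad
u^h=\sum_{\alpha\in I_h}e_\alpha .
\]
Let $\Omega$ have columns $\omega^i$, and set
\begin{align*}
T&=\sum_iv^iv^{i\top}+\tau\sum_hu^hu^{h\top}+\theta I,\\
H&=\mu\sum_i\diag(v^i)+\tau\sum_h\diag(u^h)-\tau\sum_{i,h}U_{ih}\,(\omega^iu^{h\top})_{sym}.
\end{align*}
The assertion about missing sites is immediate. From now on $i,j$ range over the sites whose classes meet $S$.

The normalized vectors $v^i_S$ and $u^h_S$ are eigenvectors of $T_{SS}$. Their eigenvalues are $t_i+\theta$ and $\tau k_h+\theta$, where $t_i=|v^i_S|^2$ and $k_h=|S\cap I_h|$. On their orthogonal complement $\mathcal K$ the eigenvalue is $\theta$. Write $x_i,x_h,x_{\mathcal K}$ for the components of $x$, and put $w_i=\ip{\omega^i_S}{v^i_S}/\sqrt{t_i}$. In this basis the right-hand side is $w_ic_i$ at a site and zero at a link. The only nonzero entries of $H_{SS}$ among sites and links are
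\[
H_{ii},\qquad H_{hh}=\tau,\qquad H_{ih}=H_{hi}=-\tfrac\tau2\,U_{ih}w_i\sqrt{k_h}.
\]
If $\rho_i=\max\{\rho^\alpha:\alpha\in S\cap I_i\}$, then, up to factors $1+O(1/\rho)$,
\begin{equation}\label{top}
t_i=\rho_i^4,\qquad w_i=1/\rho_i,\qquad H_{ii}=\mu\rho_i^2 .
\end{equation}
We remove the parameters in reverse order.

\emph{The parameter $\theta$.} The last sum in $H$ vanishes as a quadratic form on $\mathcal K$, so the compression of $H_{SS}$ to $\mathcal K$ is $\succeq I$. In the second sum of (\ref{rows}), the terms with both indices in $\mathcal K$ thus contribute at least $\|x_{\mathcal K}\|^2/\theta$. All other quadratic terms have coefficients $O(1)$. It follows that $x=O(1)$ and $x_{\mathcal K}=O(\sqrt\theta)$. With an error $O(\sqrt\theta)$, we have $y_i=w_ix_i$, and we may set $x_{\mathcal K}=0$ and $\theta=0$ in the site and link equations.

\emph{The parameter $\tau$.} Pairing the remaining equations with $x$ gives
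\[
\sum_i\frac{|x_i|^4}{t_i}+\sum_h\frac{|x_h|^2}{k_h}=O\Big(\sum_{i,h}|x_i||x_h|+\|x\|\Big).
\]
So $x$ is bounded independently of $\tau$. Up to $O(1/\tau)$, the link equations read $x_h=\sqrt{k_h}\,(U^\top y)_h$. Substitute this in the site equations and divide by $w_i$. Up to $O(1/\tau)$, we obtain
\[
\frac{H_{ii}}{t_iw_i^2}\,y_i+\sum_j\frac{2\ip{y_i}{y_j}}{(t_i+t_j)w_i^2w_j^2}\,y_j-(UU^\top y)_i=c_i .
\]

\emph{The parameter $\rho$.} By (\ref{top}), the first coefficient is $\mu+O(1/\rho)$. The coefficient of $\ip{y_i}{y_j}y_j$ is $1+O(1/\rho)$ for $j=i$. For $j\ne i$ it is positive and $O(\rho^{-2})$, because $\rho_i$ and $\rho_j$ are distinct powers of $\rho$. Pairing with $y$ bounds $y$ independently of $\rho$, and the assertion follows.
\end{proof}

\subsection{A degenerate instance}

For $r=1$, critical points are governed by a secular equation. They degenerate when a root reaches an eigenvalue of $A$ whose eigenspace is orthogonal to $B$. We arrange this for all columns at both ends of the spectrum, and exclude all other roots. Throughout, $\sigma\in\{+1,-1\}$ denotes a colour.

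For a finite set $\cD\subset(-1,1)$ of poles and symmetric $m\times m$ matrices $R_d$, put
\[
\Psi(\gamma,\gamma')=\sum_{d\in\cD}\frac{R_d}{(\gamma-d)(\gamma'-d)} .
\]

\begin{prop}\label{base}
Given $T^+,T^-\succ0$ and $\nu_0$, one can compute in polynomial time a number $\nu\ge\nu_0$, a set $\cD\supseteq\{0,\pm\frac13\}$ and matrices $R_d\succ0$ such that:
\begin{enumerate}
\item[(i)] $\Psi(\sigma,\sigma)=I$ for both $\sigma$, and $\Psi(1,-1)$ is diagonal with distinct entries;
\item[(ii)] $\Psi(\gamma,\gamma)\succeq\big(1+\frac12(1-|\gamma|)\big)I$ for $\gamma\in(-1,1)\setminus\cD$;
\item[(iii)] $\widetilde T^\sigma:=\nu^{-1}\sum_dR_d/|\sigma-d|^3$ satisfies $T^\sigma\preceq\widetilde T^\sigma\preceq T^\sigma+\frac3{2\nu}I$.
\end{enumerate}
\end{prop}

\begin{proof}
Consider first the \emph{central} poles $0,\pm\frac13$. A pole $d$ contributes to the triple $(\Psi(1,1),\Psi(-1,-1),\Psi(1,-1))$ with coefficients $(1+d)^{-2}(z^2,1,-z)$, where $z=(1+d)/(1-d)$. By the Vandermonde determinant, the map from the three central matrices to this triple is invertible. If all three equal $\frac{16}{61}I$, the triple is $(I,I,-\frac{52}{61}I)$. Hence there is an absolute rational $c_0>0$ such that every symmetric triple within $c_0$ of this one, in spectral norm, comes from central matrices $R_d\succeq I/4$.

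For an integer $k$, let $s_j=\frac12(1+1/k)^{-j}$. For both $\sigma$ and $1\le j\le k^2$, add the pole $d=\sigma(1-s_j)$ with
\[
R_d=\eta s_j^2T^\sigma,\qquad \eta=\frac{c_0}{4k^2\,tr(T^++T^-)} .
\]
These poles change each matrix of the triple by at most $c_0/2$. We can therefore choose central matrices $R_d\succeq I/4$ so that (i) holds exactly, with $-\Psi(1,-1)_{\alpha\alpha}=\frac{52}{61}+\frac{c_0\alpha}{2m}$.

Put $\nu=\eta\sum_{j=1}^{k^2}1/s_j\ge\eta2^k$. A polynomially large $k$ gives $\nu\ge\nu_0$. The poles added on side $\sigma$ contribute exactly $T^\sigma$ to $\widetilde T^\sigma$. All other poles have $|\sigma-d|\ge\frac23$, so (iii) follows from $\Psi(\sigma,\sigma)=I$.

If $|\gamma|\le\frac12$, a central pole lies within $\frac16$ of $\gamma$, and $\Psi(\gamma,\gamma)\succeq9I$. Now let $\gamma=\sigma(1-t)$ with $0<t<\frac12$. The poles added on side $\sigma$ contribute $\eta\phi(t)T^\sigma$, where
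\[
\phi(t)=\sum_{j=1}^{k^2}\frac{s_j^2}{(s_j-t)^2}\ \ge\ k^2=\phi(0).
\]
Indeed, if $t<s_{k^2}$, every term is at least $1$. If $s_j<t<s_{j-1}$, the $j$-th term alone is at least $k^2$. Every other pole is closer to $\gamma$ than to $\sigma$. Thus $\Psi(\gamma,\gamma)-I\succeq(\gamma^{-2}-1)R_0\succeq\frac t2I$, which is (ii).
\end{proof}

Factor $R_d=B_d^{0\top}B_d^0$ with $B^0_d$ rational. Let $A$ be the diagonal matrix with one block $dI$ for the rows of each $B^0_d$, and two \emph{edge blocks} $+I_2$ and $-I_2$. Let $n$ be its order. For a matrix $X$ with $n$ rows, $X_d$ and $X_\sigma$ denote the corresponding blocks of rows.

\subsection{The two colours of a critical point}

Let $H^+,H^-$ be symmetric. Choose symmetric matrices $Y_d$, zero off the central poles, with $\sum_dY_d/(\sigma-d)^2=H^\sigma$ for both $\sigma$. Let $\delta$ be small, and put $\kappa=\delta^3/(2\nu)$.

\begin{prop}\label{colour}
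Suppose that $AX-X\Lambda=B'$, where $X\in St(n,m)$, $\Lambda$ is symmetric, and
\[
B'_d=B_d^0\big(I+\tfrac12\delta^2R_d^{-1}Y_d\big)+O(\delta^3),\qquad B'_\sigma=O(\delta^3).
\]
Then $\Lambda=\Sigma+O(\delta^2)$ for a diagonal sign matrix $\Sigma$. Let $S_\sigma=\{\alpha:\Sigma_{\alpha\alpha}=\sigma\}$. The columns of $X_\sigma$ are $O(\delta)$ on $S_\sigma$ and $O(\delta^3)$ elsewhere. Moreover, $x^\sigma=\delta^{-1}(X_\sigma^\top)_{S_\sigma}$ is an $O(\delta)$-solution of
\[
\big(\widetilde T^\sigma,\ H^\sigma,\ -\sigma B_\sigma'^\top/\kappa\big)\quad\text{on }S_\sigma .
\]
\end{prop}

\begin{proof}
Note that $B_d'^\top B'_d=R_d+\delta^2Y_d+O(\delta^3)\succ0$.

\emph{Eigenvalues.} Let $\Lambda u=\gamma u$ with $|u|=1$. Then $(d-\gamma)X_du=B'_du$, so $\gamma\notin\cD$ and
\begin{equation}\label{norm}
1=|Xu|^2=(1+O(\delta^2))\,u^\top\Psi(\gamma,\gamma)u+|X_+u|^2+|X_-u|^2 .
\end{equation}
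If $|\gamma|<1$, property (ii) gives $1-|\gamma|=O(\delta^2)$. Suppose $|\gamma|=1+t$ with $t\ge\delta^2$. By (i), $\Psi(\gamma,\gamma)\preceq(1+t/2)^{-2}I$. The edge equations
\begin{equation}\label{edge}
X_\sigma(\sigma I-\Lambda)=B'_\sigma
\end{equation}
give $X_\sigma u=O(\delta^3/t)=O(\delta)$. Now (\ref{norm}) forces $t=O(\delta^2)$.

So every eigenvalue lies within $O(\delta^2)$ of some $\sigma$, which we call its colour. By (\ref{norm}) and (i), $X_\sigma=O(\delta)$. By (\ref{edge}), $X_\sigma u=O(\delta^3)$ when $u$ has colour $-\sigma$.

\emph{Eigenvectors.} Let $\Pi_\sigma$ be the spectral projector of colour $\sigma$. For eigenvectors $u,u'$ of opposite colours,
\[
0=\ip{Xu}{Xu'}=u^\top\Psi(1,-1)u'+O(\delta^2).
\]
Thus $\Pi_\sigma$ commutes with $\Psi(1,-1)$ up to $O(\delta^2)$. By (i), its off-diagonal entries are $O(\delta^2)$. Since $\Pi_\sigma^2=\Pi_\sigma$, it is within $O(\delta^2)$ of the projector onto a set $S_\sigma$ of coordinates. These two sets form a partition. This proves the assertions about $\Lambda$ and the columns of $X_\sigma$.

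\emph{The reduced equation.} Let $u,u'$ be unit eigenvectors with eigenvalues $\sigma(1+\lambda)$ and $\sigma(1+\lambda')$ of the same colour. Expanding $\ip{Xu}{Xu'}$ to first order in $\lambda,\lambda'=O(\delta^2)$ gives
\[
u^\top u'=u^\top\big(I+\delta^2H^\sigma-(\lambda+\lambda')\nu\widetilde T^\sigma+X_\sigma^\top X_\sigma\big)u'+O(\delta^3).
\]
Put $L=2\nu\delta^{-2}(\sigma\Lambda-I)\Pi_\sigma$ and $x=\delta^{-1}\Pi_\sigma X_\sigma^\top$. Both are $O(1)$. The last display and (\ref{edge}) become
\[
\Pi_\sigma\big((\widetilde T^\sigma L)_{sym}-H^\sigma-xx^\top\big)\Pi_\sigma=O(\delta),\qquad
Lx=-\sigma\Pi_\sigma B_\sigma'^\top/\kappa .
\]
Replacing $\Pi_\sigma$ by the coordinate projector costs $O(\delta^2)$. The Lyapunov operator of $\widetilde T^\sigma_{S_\sigma S_\sigma}$ has a moderate inverse, so $L_{S_\sigma S_\sigma}=L(x^\sigma)+O(\delta)$. The result follows.
\end{proof}

\subsection{Realization of two systems}

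To obtain the torque condition, we complete $X$ to an orthogonal matrix $[X,Z]$. Rotating the two edge rows of $Z$ that belong to one colour gives a separate torque equation for that colour.

\begin{theorem}\label{real}
Let $T^\sigma\succ0$, symmetric $H^\sigma$, $b^\sigma\in\R^{m\times2}$ and $\ep>0$ be rational. In each case below, one can compute in polynomial time an instance of \textsc{Critical} with $A$ diagonal. From any of its solutions one can compute, in polynomial time, a partition $\{1,\dots,m\}=S_+\cup S_-$ and the following data for both $\sigma$.
\begin{enumerate}
\item[(a)] The instance has $r=m$ and $C=I$. We obtain an $\ep$-solution $x^\sigma$ of $(T^\sigma,H^\sigma,b^\sigma)$ on $S_\sigma$.
\item[(b)] Let rational matrices $K^\sigma=\Delta^\sigma K\in\R^{m\times4}$ also be given, with $\Delta^\sigma$ diagonal. The instance has $r=n$ and $C=\diag(2I_m,I_{n-m})$. We obtain $\Xi^\sigma\in\R^{4\times2}$ and an $\ep$-solution $x^\sigma$ of $(T^\sigma,H^\sigma,b^\sigma+K^\sigma\Xi^\sigma)$ on $S_\sigma$, with
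\[
\|\Xi^{\sigma\top}\Xi^\sigma-I\|\le\ep,\qquad |x^\sigma\times(K^\sigma\Xi^\sigma)_{S_\sigma}|\le\ep .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By (\ref{rows}), the $1$-solutions with a moderate right-hand side are moderate, uniformly over $T^\sigma\preceq T\preceq T^\sigma+I$. It therefore suffices to prove the theorem with a smaller tolerance and slightly perturbed data. We replace $T^\sigma$ by the matrix $\widetilde T^\sigma$ of Proposition~\ref{base}, for large $\nu_0$, and we assume that $\Delta^\sigma$ is invertible. Define $B\in\R^{n\times m}$ by
\[
B_d=B_d^0\big(I+\tfrac12\delta^2R_d^{-1}Y_d\big),\qquad B_\sigma=-\sigma\kappa\,b^{\sigma\top}.
\]
The parameter $\delta$ is chosen last, and the tolerance of the instance is $\delta^5$. Part (a) is Proposition~\ref{colour} with $B'=B+\grad f(X)$.

For (b), choose $J\in\R^{n\times m}$, supported on the blocks $d=\pm\frac13$, such that
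\begin{equation}\label{J}
\sum_{d=\pm1/3}\frac{J_d^\top B_d^0}{d-\sigma}=\sigma(\Delta^\sigma)^{-1}\qquad\text{for both }\sigma .
\end{equation}
This is possible because the $2\times2$ Cauchy matrix $(1/(d-\sigma))$ is invertible and each $B^0_d$ has rank $m$. By (\ref{J}), $J$ has rank $m$. Let the $n-m-4$ columns of $Q$ be a rational basis of the vectors that vanish on the edge rows and are annihilated by $J^\top$. With $M$ large, put
\[
\bar B=\big[\,J(J^\top J)^{-1}K,\ \ MQ\,\big]\in\R^{n\times(n-m)} .
\]
Then $J^\top\bar B=[K,0]$, and the edge rows of $\bar B$ vanish. The linear term of the instance is $[B,\kappa\bar B]$.

On orthogonal matrices $[X,Z]$, the objective equals
\[
\tfrac12tr(X^\top AX)-\ip BX-\kappa\ip{\bar B}Z+\tfrac12tr A .
\]
At a $\delta^5$-critical point, $[X,Z]^\top[AX-B,\,-\kappa\bar B]$ is therefore symmetric up to $O(\delta^5)$. With $\Lambda=(X^\top(AX-B))_{sym}$, this gives
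\begin{equation}\label{split}
AX-X\Lambda=B-\kappa Z\bar B^\top X+O(\delta^5),\qquad Z^\top\bar B=\bar B^\top Z+O(\delta^2).
\end{equation}
Proposition~\ref{colour} applies to the first equation. It yields $S_\sigma$ and an $O(\delta)$-solution $x^\sigma$ with right-hand side $b^\sigma+\sigma N^\sigma$, where $N^\sigma=X^\top\bar BZ_\sigma^\top$.

It remains to identify $N^\sigma$. Since $XX^\top+ZZ^\top=I$ and $\bar B_\sigma=0$,
\begin{equation}\label{zero}
Z_\sigma Z^\top\bar B=-X_\sigma X^\top\bar B=O(\delta).
\end{equation}
Transposing and using the symmetry in (\ref{split}) gives $Z^\top\bar BZ_\sigma^\top=O(\delta)$. Hence
\begin{equation}\label{range}
\bar BZ_\sigma^\top=XN^\sigma+O(\delta).
\end{equation}
Let $\Xi^\sigma$ consist of the first four rows of $Z_\sigma^\top$, and $\Xi'$ of the others. We have $X_d=B_d^0(dI-\Sigma)^{-1}+O(\delta^2)$. By (\ref{J}), $J^\top X=\Delta^{-1}+O(\delta^2)$, where $\Delta$ is the diagonal matrix that agrees with $\Delta^+$ on $S_+$ and with $-\Delta^-$ on $S_-$. Multiplying (\ref{range}) by $J^\top$ gives $N^\sigma=\Delta K\Xi^\sigma+O(\delta)$. On the rows in $S_\sigma$, therefore,
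\[
\sigma N^\sigma=K^\sigma\Xi^\sigma+O(\delta),
\]
which is the required right-hand side.

Once $\delta$ is small, (\ref{range}) now bounds $MQ\Xi'$ independently of $M$, so $\Xi'=O(1/M)$. The identity $\Xi^{\sigma\top}\Xi^\sigma=I-X_\sigma X_\sigma^\top-\Xi'^\top\Xi'$ gives the first inequality in (b).

Finally, multiply (\ref{zero}) by $Z_\sigma^\top$. By (\ref{split}), the $2\times2$ matrix $X_\sigma N^\sigma=-Z_\sigma Z^\top\bar BZ_\sigma^\top$ is symmetric up to $O(\delta^2)$. Dividing by $\delta$ gives $x^\sigma\times(N^\sigma)_{S_\sigma}=O(\delta)$, and the second inequality follows.
\end{proof}

\section{Complexity of critical points}\label{s4}

\subsection{The general problem}

\begin{theorem}\label{main}
\textsc{Critical} and \textsc{Qualified} are PLS-complete. They remain so when $n=r$, $A$ is diagonal, and $C$ is diagonal with entries in $\{1,2\}$.
\end{theorem}

\begin{proof}
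Membership is Proposition~\ref{member}. Qualified points are critical, so it suffices to reduce \textsc{Local Max-Cut} to \textsc{Critical}.

Propositions~\ref{clock} and~\ref{planar} give a planar quartic $G$ and a tolerance, such that every equilibrium with $\|\zeta\|\ge\frac12$ yields a locally optimal cut. Form $\widehat G$ as in (\ref{ports}), with $M$ large, and denote its data by $W,c,P$. Let $1,\dots,q$ be the types of $W$. Five of them are the ports.

\emph{The columns.} Index the $m$ columns by the pairs $(i,j)$ of types, omitting the pairs of two different ports. The $+$ type of $(i,j)$ is $i$, and its $-$ type is $j$. Given a partition $S_+\cup S_-$, call $\sigma$ \emph{complete} if the $\sigma$ types of the elements of $S_\sigma$ include every non-port type and at least three ports.

Every partition has a complete colour. If $S_+$ misses a non-port type $i$, then $(i,j)\in S_-$ for all $j$, and $-$ is complete. The same holds with the colours exchanged. Otherwise both colours have all non-port types, and one of them contains three of the five pairs $(a,a)$ with $a$ a port.

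\emph{The instance.} For each $\sigma$, apply Proposition~\ref{select} to the partition of the columns by $\sigma$ type. Use the tolerance $1/M$, and let $\Gamma$ bound $\|c+P\zeta\|$ for $\|\zeta\|\le3$. This gives $T^\sigma,H^\sigma,\Omega^\sigma$. Let $V\in\R^{5\times4}$ have rows $e_1,\dots,e_4,\frac12(1,1,1,1)$, and put
\[
b^\sigma=\Omega^\sigma c,\qquad K^\sigma=\Omega^\sigma PV .
\]
A row of $K^\sigma$ is a multiple of the $a$-th row of $V$ if its $\sigma$ type is port $a$. It is zero if that type is not a port. No pair contains two different ports, so $K^\sigma=\Delta^\sigma K$ for a common $K$ and diagonal $\Delta^\sigma$. Apply Theorem~\ref{real}(b) with a sufficiently small tolerance.

\emph{Decoding.} Given a solution, choose a complete colour $\sigma$, and let $\cP$ be its set of ports. Put $\hat y=(\Omega^\sigma_{S_\sigma})^\top x^\sigma$ and $\zeta=V\Xi^\sigma$. Then
\[
\hat y\times P\zeta=x^\sigma\times(K^\sigma\Xi^\sigma)_{S_\sigma}.
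\]
The rows of $V$ are unit vectors, so $\|\zeta\|\le\frac52$. By Proposition~\ref{select}, $(\hat y,\zeta)$ is a $1/M$-equilibrium of $\widehat G_\cP$.

The Gram matrix of any three rows of $V$ has smallest eigenvalue at least $1-1/\sqrt2>0.54^2$. Their span meets the two-dimensional range of $\Xi^\sigma$ in a unit vector. Since $\Xi^\sigma$ is nearly an isometry, $\|\zeta^\cP\|\ge0.53$. Proposition~\ref{port} now gives an equilibrium $(y,p)$ of $G$ with $\|p\|\ge\frac12$, and hence a locally optimal cut.
\end{proof}

\subsection{The unbalanced Procrustes problem}

Let $V_g$ be the matrix of eigenvectors of $A$ for $d_1,\dots,d_r$. The convergence analysis of SSM in \cite{CCH} assumes that $d_r<d_{r+1}$ and that $V_g^\top B$ is nonsingular.

\begin{theorem}\label{upp}
For $C=I$, the problems \textsc{Critical} and \textsc{Qualified} are CLS-hard. For any fixed integer $k$, this remains true when $n>r^k$, $A$ is diagonal and positive definite with simple eigenvalues, and $V_g^\top B$ is nonsingular.
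\end{theorem}

\begin{proof}
Let $F$ be a quadratic polynomial on a box, viewed as independent of $\zeta$. Apply Proposition~\ref{planar} and set $\zeta=0$, so that the torque vanishes. Any sufficiently accurate solution of $|y_i|^2y_i=(Wy+c)_i$ then yields an $\ep$-KKT point of $F$.

Index the columns by all pairs of types of $W$. As in the previous proof, every partition has a colour that contains all types. Proposition~\ref{select} and Theorem~\ref{real}(a), with $b^\sigma=\Omega^\sigma c$, complete the reduction.

Adding zero rows to $B_0^0$ increases $n$ without affecting the proof. Adding $2I$ to $A$ changes $f$ by a constant. Finally, halve the tolerance and perturb $B$ and the diagonal of $A$ so little that the gradient changes by less than the new tolerance. Such a perturbation can make the eigenvalues distinct. It can also make $V_g^\top B$ nonsingular: add $tV_g$ to $B$, for one of $r+1$ small rational values of $t$.
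\end{proof}

Writing $A=E^\top E$ gives $f(X)=\frac12\|EX-EA^{-1}B\|^2$ up to a constant. Theorem~\ref{upp} therefore covers the usual least squares form of the problem.

\subsection{Consequences for algorithms and outlook}

\begin{cor}
Suppose an algorithm finds an $\ep$-critical point of (\ref{P}) in time polynomial in the bit size of the data and in $\log(1/\ep)$. Then every problem in PLS is solvable in polynomial time. If the algorithm handles only $C=I$, the same conclusion holds for CLS.
\end{cor}

This applies to SSM with any choice of subspaces, initial point and Newton acceleration. Theorem~\ref{main} also limits reformulations. Finding an approximate KKT point of a smooth function on a bounded polytope, given by circuits for the function and its gradient, is in PPAD \cite{FGHS1}. Unless $\mathrm{PLS}\subseteq\mathrm{PPAD}$, no polynomial-time penalty construction of this kind can have the property that all its approximate KKT points convert efficiently into $\ep$-critical points of (\ref{P}).

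The theorems concern high accuracy, and necessarily so. Riemannian gradient descent reaches an $\ep$-critical point in a number of steps polynomial in $1/\ep$, the dimensions and the norms of the data \cite{BAC}. We leave one gap. Our PLS-hardness proof uses $n=r$ and two different weights. For $C=I$ we have shown that the problem is CLS-hard and lies in PLS, but we have not determined its exact class.

\appendix
\section{Auxiliary propositions}

\subsection{Proof of Proposition~\ref{member}}\label{a1}

Householder QR writes a point of $St(n,r)$ as a product of $r$ reflections applied to $r$ signed coordinate vectors. The reflection vectors can be taken of length between $1$ and $2$. Rounding them to $b$ bits gives a rational point of $St(n,r)$ at distance $O(2^{-b})$, of size polynomial in $n$ and $b$. Solutions can be recognized in polynomial time, because the multiplier condition compares two roots of rational polynomials.

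It thus suffices to show that, from any point that is not $\ep$-qualified, we can lower $f$ by some $\eta$ with $1/\eta$ moderate. The states of the local search are then the rational feasible points of a fixed polynomial size. The neighbour is the rounded improved point, and the cost is $\lfloor2f/\eta\rfloor$.

Let $\ep_1\le\ep$ be small. If $\|\grad f\|>\ep_1$, a gradient step with the polar retraction lowers $f$ by at least $\ep_1^2/O(1)$ \cite{BAC}. Otherwise $\Lambda\not\preceq(d_r+\ep)C$, and we use a reflection, an idea taken from \cite{CCH}.

Compute a rational $u\neq0$ with $u^\top\Lambda u\ge(d_r+\frac34\ep)u^\top Cu$. The subspace $\{v:X^\top v\in\R u\}$ has dimension $n-r+1$, so it contains a unit vector with $v^\top Av\le d_r$. Compute one approximately and tilt it slightly towards $\pm Xu$, which lies in the same subspace. This gives a unit $v$ in the subspace with $v^\top Av\le d_r+\ep/2$ and with $1/|w|$ moderate, where $w=X^\top v$. Then
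\[
f\big((I-2vv^\top)X\big)-f(X)=2\big[(v^\top Av)\,w^\top Cw-w^\top\Lambda w-v^\top(\grad f)w\big]\le-\tfrac\ep2\,w^\top Cw+2\ep_1 .
\]
For small $\ep_1$ this is the required decrease. \qed

\subsection{Proof of Proposition~\ref{planar}}\label{a2}

We use two penalty arguments. The first is the backpropagation principle of \cite{FGHS2}, here for polynomial gates. The decreasing weights in Step 1 below go back to \cite{Kre}.

\begin{prop}\label{back}
Let $\phi_k(x,z_1,\dots,z_{k-1})$ have degree at most two, and let $z^*(x)$ solve $z_k=\phi_k$ for all $k$. Let $F_0(x,z)$ have degree at most four, and put
\[
F'=F_0+\tfrac12\sum_kM_k(z_k-\phi_k)^2,\qquad M_k\ge M,
\]
with $M$ large. If $(x,z)=O(1)$ and $\nabla_zF'=O(1/M)$, then $\nabla_xF'=\nabla_x[F_0(x,z^*(x))]+O(1/M)$.
\end{prop}

\begin{proof}
The numbers $\mu_k=M_k(\phi_k-z_k)$ satisfy
\[
\mu_k=\partial_{z_k}F_0+\sum_{l>k}\mu_l\,\partial_{z_k}\phi_l+O(1/M).
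\]
Backward induction gives $\mu=O(1)$. Hence $z_k-\phi_k=O(1/M)$, and forward induction gives $z=z^*+O(1/M)$. Each induction multiplies polynomially many moderate factors. So $\mu$ is within $O(1/M)$ of the solution of the exact recursion at $z^*$. For that solution, the expression $\nabla_xF'=\nabla_xF_0+\sum_k\mu_k\nabla_x\phi_k$ is the chain rule.
\end{proof}

\begin{prop}\label{affine}
Let $G=\frac14\sum_i|y_i|^4+q(y)-\ip{P\zeta}y$ with $\deg q\le2$. Let $\mathcal A=\{y:\mathcal Ly=h\}$ be a nonempty rational affine subspace. Then $G|_{\mathcal A}$, in any rational affine coordinates and at any tolerance, reduces to $G+M\|\mathcal Ly-h\|^2$ with large $M$ and tolerance $1/M$.
\end{prop}

\begin{proof}
Fix a moderate $y^0\in\mathcal A$ and pair the gradient with $y-y^0$. This gives $y=O(1)$ and $M\|\mathcal Ly-h\|^2=O(1)$. So $y$ is within $O(M^{-1/2})$ of $\mathcal A$. The gradient of the penalty is normal to $\mathcal A$, and the penalty has no torque. The orthogonal projection of $y$ onto $\mathcal A$ is therefore an $O(M^{-1/2})$-equilibrium of $G|_{\mathcal A}$.
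\end{proof}

\paragraph{Step 1: a quartic on a box.}
Arrange the circuit so that its first ten gates copy the entries of $\zeta$, and no other gate reads $\zeta$. Let $z_K$ be the output. Give the first ten gates the weight $M_k=M^K$, and gate $k>10$ the weight $M^{K+1-k}$. Form $F'$ as in Proposition~\ref{back}, with $F_0=z_K$. Constrain each $z_k$ to $[-\Gamma-1,\Gamma+1]$, where $\Gamma$ bounds the true gate values.

On this box, $\partial_{z_k}F'=M_k(z_k-\phi_k+O(1/M))$. Consider a $1/M$-equilibrium, and suppose that the gates before $k$ are within $O(1/M)$ of their true values. Then $|\phi_k|\le\Gamma+\frac12$, and the KKT condition gives $z_k=\phi_k+O(1/M)$. By induction, all $z_k$ are interior. Proposition~\ref{back}, with inputs $(x,\zeta)$, shows that $F$ reduces to $F'$.

Drop the multiple of $\|\zeta\|^2$ in $F'$, which has no torque, and rescale. We may now assume that
\[
F(x,\zeta)=F_1(x)-\ip z\zeta,\qquad x\in[-1,1]^N,\quad\deg F_1\le4,
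\]
where $z\in\R^{5\times2}$ is a block of coordinates of $x$.

\paragraph{Step 2: removing the box.}
Let $h$ be small, and then let $D=2^{K+1}$ be large, for a new integer $K\ge2$. Consider an $\ep/2$-equilibrium of $F_D=F+\sum_ix_i^D$ on $\R^N$. If $\xi=\|x\|_\infty\ge1$, then $D\xi^{D-1}=O(\xi^3)$, which is impossible. So $x$ lies inside the box.

Move each coordinate with $|x_i|\ge1-h$ to the nearer endpoint. At such a coordinate, $Dx_i^{D-1}$ has the sign required by the KKT condition. At the others its size is at most $D(1-h)^{D-1}\le\ep/4$. The move changes the derivatives of $F$ by $O(h)$, so it produces an $\ep$-equilibrium of $F$.

\paragraph{Step 3: a sum of fourth powers.}
For a list $v$ of variables, let $\mathcal S(v)=\sum\ell(v)^4$. The sum runs over the linear forms with at most four nonzero coefficients, all integers in $[-4,4]$. By polarization, the fourth powers of these forms span the quartic forms, and their cubes span the cubic forms. By sign symmetry, $\mathcal S(v)=\sum_{a\le b}c_{ab}v_a^2v_b^2$ with $c_{ab}\ge1$.

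Put $u_{i0}=x_i$ and introduce $u_{i1},\dots,u_{iK}$. Let $v=(x,u)$, introduce $w_{ab}$ for $a\le b$, and define
\[
F'=F+\sum_iu_{iK}^2+M\sum_{i,\,k\ge1}(u_{ik}-u_{i,k-1}^2)^2+M^2\sum_{a\le b}c_{ab}(w_{ab}-v_av_b)^2+M^{-1}\mathcal S(v,w).
\]
We first bound its $1/M$-equilibria. Let $\varrho^2$ be the sum of the squares of all residuals $u_{ik}-u_{i,k-1}^2$ and $w_{ab}-v_av_b$, and let $\xi^2=\varrho^2+\sum_iu_{iK}^2$. From $u_{i,k-1}^2\le|u_{ik}|+\xi$ we get $|u_{ik}|\le2+\xi$ for all $k$. Consequently,
\[
(v,w)=O(1+\xi^2),\qquad \sum_ix_i^4\le2\sum_iu_{i1}^2+2\varrho^2\le4N(1+\xi)+2\varrho^2 .
\]
Give each variable the degree of the monomial in $x$ that it represents. Let $\mathcal E=\sum_t\deg(t)\,t\,\partial_t$, summed over the variables $t$ in $(v,w)$. Every squared residual, and every monomial of $\mathcal S$, is nonnegative and homogeneous for these degrees. For large $M$, therefore,
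\[
\mathcal EF'\ge\sum_iu_{iK}^2+M\varrho^2-O\Big(1+\sum_ix_i^4\Big)\ge\xi^2-O(1+\xi).
\]
Approximate stationarity gives $\mathcal EF'=O((1+\xi^2)/M)$. Hence $\xi=O(1)$, and all variables are $O(1)$. The term $M^{-1}\mathcal S$ then changes the gradient by $O(1/M)$. Proposition~\ref{back} shows that $(x,\zeta)$ is an $O(1/M)$-equilibrium of $F_D$.

The quartic part of $F'-\frac14\sum_a|z_a|^4$ is $Q(v)+M^2\mathcal S(v)+M^{-1}\mathcal S(v,w)$, where $Q$ has coefficients $O(M)$. For large $M$ this is a combination of the fourth powers $\ell^4$ with positive rational coefficients. Splitting the coefficients into fourth powers writes it as $\frac14\sum_j\ell_j^4$ with rational forms $\ell_j$. These forms span the linear forms in $(v,w)$, and their cubes span the cubic forms. So the cubic part of $F'$ is $\sum_jt_j\ell_j^3$ for some rational $t_j$. Renaming $(v,w)$ as $x$, we have
\begin{equation}\label{powers}
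F'=\tfrac14\sum_j(\ell_j(x)+t_j)^4+\tfrac14\sum_a|z_a|^4+q(x)-\ip z\zeta,\qquad\deg q\le2 .
\end{equation}

\paragraph{Step 4: planar variables.}
Map $x$ to the matrix $y$ with rows $y_j=(\ell_j(x)+t_j,0)$ and $z_1,\dots,z_5$. This affine map is injective; let $\mathcal A$ be its image. On $\mathcal A$, $x$ is an affine function of the numbers $y_{j1}$. Express $q$ through them, and replace each product $y_{j1}y_{k1}$ by $\ip{y_j}{y_k}$. This shows that (\ref{powers}) is the restriction of a planar quartic to $\mathcal A$, up to a constant.

The space $\mathcal A$ is cut out by equations $\ip e{\lambda(y)}=\text{const}$, where $e\in\R^2$ and $\lambda(y)=\sum_i\lambda_iy_i$ is a combination of rows. Use $e=(0,1)$ for $y_{j2}=0$, and $e=(1,0)$ for the affine relations among first components. Use $e=(1,1)$ to express $z_{a1}+z_{a2}$ through the numbers $y_{j1}+y_{j2}$. Apply Proposition~\ref{affine} with $M$ equal to twice a square. We obtain a planar quartic plus a sum of terms $2\ip e{\lambda(y)}^2$, with $e$ rescaled and rational.

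It remains to remove these terms. For each of them add two rows $y_\pm$, constrained by $y_\pm=\eta\lambda(y)\pm e/\eta$, with $\eta$ small. Under these constraints,
\[
\tfrac14|y_+|^4+\tfrac14|y_-|^4-|e|^2|\lambda(y)|^2=2\ip e{\lambda(y)}^2+\tfrac12\eta^4|\lambda(y)|^4+\text{const}.
\]
Replace each term $2\ip e{\lambda(y)}^2$ by the left-hand side, which has the planar form. On the constraint set, the function changes by the terms $\frac12\eta^4|\lambda(y)|^4$ and a constant. Pairing its gradient with $y$ bounds its equilibria independently of $\eta$, so these terms change the gradient by only $O(\eta^4)$.

Finally, enforce the new constraints by Proposition~\ref{affine}. The penalties $M|y_\pm-\eta\lambda(y)\mp e/\eta|^2$ preserve the planar form, and the proof is complete. \qed

\end{document}
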